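# A Short Proof of the Batching Guarantee for Adaptive Reconnaissance Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Smith and Thai showed that their batch greedy algorithm P$_M$-AReST approximates the Max-Crawling problem within $1-e^{-(1-1/e)}\approx 0.469$ of the best batch strategy. Their setting has unit costs, fixed acceptance probabilities, and independent edges and answers, and the algorithm ranks users by exact expected marginal gain. In the same setting, we prove the ratio $1/2$ for arbitrary batch sizes and against the best fully sequential strategy. The proof consists of a union bound and one telescoping sum. It uses no adaptive submodularity, no auxiliary graph, no recurrence and no outside theorem. For $m$ batches of equal size, the same two steps give $1-(1+1/m)^{-m}$. This bound also holds with independent retries, against strategies that request each user at most $m$ times.**

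***Index Terms*—Adaptive Approximation Algorithms; Batch Greedy; Stochastic Coverage; Reconnaissance Attacks.**

## I. Introduction

In a reconnaissance attack on an online social network, an attacker collects private information by befriending users. Each accepted request exposes part of the network and informs later requests. Waiting for every answer is slow, so Li, Smith and Thai [1] let the attacker send requests in batches. Their algorithm P$_M$-AReST fills each batch greedily. Their main result [1, Thm. 2] is that it obtains a $1-e^{-(1-1/e)}$ fraction of the benefit of an optimal batch strategy.

The constant reflects a proof with two levels. The classical greedy analysis [2] first shows that each batch is a $(1-1/e)$-approximate best batch. All possible batches then become the nodes of a new graph, adaptive submodularity is transferred to that graph from [3], and a theorem of Golovin and Krause [4] is applied.

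Both levels can be avoided. We price each user by the expected benefit that an independent copy of that user would add *after the algorithm has finished*. No strategy earns more than the algorithm's benefit plus the prices of the users it requests. Moreover, the total price of any set of users within the budget is at most the algorithm's benefit. These two facts give the ratio $1/2$.

All our results assume unit costs, fixed acceptance probabilities, and independent edges and answers, as does [1, Thm. 2].

- We prove that P$_M$-AReST, with any batch sizes, obtains half the benefit of an optimal sequential strategy (Theorem 1). This implies [1, Thm. 2]. In this setting it also implies the bound $1-e^{-(1-1/e)^2}\approx0.329$ of [1, Thm. 5], whose proof is omitted there.
- For $m$ equal batches we obtain $1-(1+1/m)^{-m}$, also with independent retries and at most $m$ requests per user (Theorem 2). This refinement is not needed for the main result.

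**Related Work.** Chen and Krause [5] studied batch greedy selection for adaptive submodular problems. Vaswani and Lakshmanan [6] and Huang *et al.* [7] obtained nested exponential ratios for batched influence maximization. The two-level method covers such correlated models, whereas our proof uses the independence present in Max-Crawling.

Both of our steps have precedents. Comparing an algorithm with an optimal policy run on an independent realization appears in Asadpour and Nazerzadeh [8] and in D'Angelo, Poddar and Vinci [9]. Our Lemma 1 is a form of that comparison. In [9], it leads through a recurrence to the ratio $(1-e^{-2})/2\approx0.432$ for non-adaptive greedy, which is below the constant needed here. The pairing in Lemma 2 adapts the exchange argument behind the ratio $1/2$ of Fisher, Nemhauser and Wolsey [10].

The closest result is due to Udwani [11]. He shows that non-adaptive greedy is $1/2$-competitive against an adaptive benchmark in online submodular welfare with stochastic outcomes, where one action is taken from each of a sequence of disjoint sets. Our contribution is to combine the two ideas through a pairing that never looks ahead, so that the times at which the algorithm receives feedback play no role.

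**Organization.** Section II defines the problem and Section III describes the algorithm. Section IV gives the proof and its extensions, and Section V concludes.

## II. Problem Setting

### A. Network Model

The network is a directed graph $G=(V,E)$ of users and possible friendships. Edge $e$ is present with probability $p_e$, and user $u$ accepts a request with probability $q(u)$. These events are mutually independent, as in the product formulas of [1, Sec. III-B]. The *outcome* of a request to $u$ consists of the answer and, if $u$ accepts, the states of the edges leaving $u$.

### B. Attacker Model

A user who accepts becomes a *friend*. A non-friend reached by a present edge from a friend is a *friend-of-friend*. The attacker receives $B_f(v)$ for each friend, $B_{fof}(v)$ for each friend-of-friend, and $B_i(e)$ for each present edge leaving a friend. Here $B_f(v)\ge B_{fof}(v)\ge0$ and $B_i(e)\ge0$.

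A *strategy* $\pi$ requests at most $K\le|V|$ distinct users, choosing each on the basis of earlier outcomes. We write $F(\pi)$ for the random set of requested users and $f(\pi)$ for the expected benefit. A *batch strategy* sees outcomes only at the end of each batch.

### C. Preliminaries and Problem Definitions

**Definition 1** (Max-Crawling [1])**.** *Given the network, the benefits and the budget $K$, find a batch strategy that maximizes $f(\pi)$.*

Let $OPT_M$ be the optimum for the given batch sizes, and let $OPT_s$ be the optimum over all strategies, including fully sequential ones. Then $OPT_s\ge OPT_M$.

We express the benefit as the weight of a set of *tokens*. Each user $v$ has a contact token of weight $B_{fof}(v)$ and a friend token of weight $B_f(v)-B_{fof}(v)$. Each edge $e$ has a token of weight $B_i(e)$. Write $w_j\ge0$ for the weight of token $j$ and $w(A)$ for the total weight of a token set $A$.

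A request to $u$ collects a random token set $C_u$, which is empty if $u$ rejects. If $u$ accepts, $C_u$ contains both tokens of $u$ and, for each present edge $(u,v)$, the token of that edge and the contact token of $v$. The benefit of requesting a set $F$ is exactly $w(\bigcup_{u\in F}C_u)$.

Put $a_{uj}=\Pr[j\in C_u]$ and define

$$d(u,A)=\sum_{j\notin A}w_j\,a_{uj}. \tag{1}$$

This is a deterministic function of $u$ and $A$. It is nonnegative and does not increase when $A$ grows.

The main proof uses independence only through the following consequence. At any point of any strategy, if $u$ has not been requested and $j$ has not been collected, then

$$\Pr[\,j\in C_u\mid\text{outcomes of all earlier requests}\,]=a_{uj}. \tag{2}$$

## III. The Adaptive and Parallel Strategy

### A. Algorithm Overview

P$_M$-AReST, denoted $\pi_g$, alternates between selecting a batch and observing its outcomes until it has sent $K$ requests. In [1, Thm. 2] all batches have the same size. We allow any sizes that sum to $K$. If they are drawn at random, independently of the network, we condition on them.

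Let $u_1,\dots,u_K$ be the users in order of selection, and put $A_t=C_{u_1}\cup\dots\cup C_{u_t}$, with $A_0=\emptyset$. Thus $f(\pi_g)=\mathbb E[w(A_K)]$. Let $\omega_t$ be the observations from the batches completed before $u_t$ is selected.

### B. Batch Selection Procedure

Among the users outside $\{u_1,\dots,u_{t-1}\}$, the algorithm selects as $u_t$ one that maximizes the expected marginal gain

$$\Delta_t(u)=\mathbb E\big[w(C_u\setminus A_{t-1})\mid\omega_t\big]. \tag{3}$$

The expectation averages over the unanswered requests of the current batch. Ties are broken in a fixed order, so $\omega_t$ determines $u_1,\dots,u_t$.

**Remark.** Quantity (3) is $\Delta_f(u\mid F',\omega)$ in the notation of [1], where $F'$ is the current partial batch. Maximizing it is the rule described in [1, Sec. III-A] and analyzed in [1, Thm. 2]. The closed form printed in [1] for evaluating it omits the factor $p_e$ on $B_i(e)$ and the deduction of $B_{fof}(u)$ when $u$ is already a friend-of-friend. We follow the definition. (Without the factor $p_e$ no constant ratio holds, since for $K=1$ a valuable but almost surely absent edge could attract the only request.) By independence, the exact value is $\sum_j w_ja_{uj}\prod_{v\in F'}(1-a_{vj})$, summed over the tokens not collected in completed batches.

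## IV. Theoretical Performance Analysis

### A. Analysis of P$_M$-AReST

**Lemma 1.** *For every strategy $\pi$ and every fixed token set $A$,*

$$f(\pi)\le w(A)+\mathbb E\Big[\sum_{u\in F(\pi)}d(u,A)\Big].$$

*Proof.* Tokens in $A$ contribute at most $w(A)$. Count every other token at the request that first collects it. By (2), given the earlier outcomes, the expected weight counted at a request to $u$ is at most $d(u,A)$. Summing over the requests proves the claim. □

Define the *price* of user $u$ to be the number $r(u)=\mathbb E[d(u,A_K)]$.

**Lemma 2.** *Every fixed set $O$ of at most $K$ users satisfies $\sum_{u\in O}r(u)\le f(\pi_g)$.*

*Proof.* Prices are nonnegative, so we may assume $|O|=K$. Write $O$ as a list, and cross off one user $o_t$ at each step $t$ of the algorithm. Take $o_t=u_t$ if $u_t$ is still on the list, and otherwise take the first remaining user.

Then $o_t$ is determined by $\omega_t$. No user stays on the list after being selected, so $o_t\notin\{u_1,\dots,u_{t-1}\}$. Hence

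$$
\begin{aligned}
\mathbb E[d(o_t,A_K)]&\le\mathbb E[d(o_t,A_{t-1})]\\
&=\mathbb E[\Delta_t(o_t)]\\
&\le\mathbb E[\Delta_t(u_t)]=\mathbb E[w(A_t)-w(A_{t-1})].
\end{aligned}
$$

The first line uses $A_{t-1}\subseteq A_K$. In the second, both sides equal $\mathbb E[w(C_{o_t}\setminus A_{t-1})]$, by (2) and (3) respectively. The third is the greedy choice.

Now sum over $t$. Since $o_1,\dots,o_K$ always enumerate $O$, the left side sums to $\sum_{u\in O}r(u)$. The right side telescopes to $f(\pi_g)$. □

**Theorem 1.** *In the model of Section II, P$_M$-AReST with any batch sizes satisfies*

$$f(\pi_g)\ \ge\ \tfrac12\,OPT_s\ \ge\ \big(1-e^{-(1-1/e)}\big)\,OPT_M.$$

*Proof.* Let $\pi$ be any strategy. Apply Lemma 1 to a set $A$ drawn from the distribution of $A_K$, independently of the run of $\pi$. Averaging over $A$, and then applying Lemma 2 to each value of $F(\pi)$, gives

$$f(\pi)\le f(\pi_g)+\mathbb E\Big[\sum_{u\in F(\pi)}r(u)\Big]\le2f(\pi_g).$$

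Finally, $OPT_s\ge OPT_M$ and $1-e^{-(1-1/e)}<0.47$. □

This completes the proof of the main theorem of [1].

### B. Generalization

**Undirected Friendships.** Theorem 1 also holds if an edge $e=\{u,v\}$ is revealed when either endpoint accepts, and pays $B_i(e)$ once if present. In this case, give its token weight $p_eB_i(e)$, and put the token in $C_u$ whenever the endpoint $u$ accepts. An unrevealed edge keeps its prior distribution, so this change preserves the expected gain of every request given the earlier outcomes. It therefore preserves $f$ and $\Delta_t$.

Only the contact token of a user $v\ne u$ now depends on an edge for its membership in $C_u$. If that token is uncollected and $u$ is unrequested, then neither endpoint is a friend, so $\{u,v\}$ is unrevealed. Thus (2) holds, and Section IV-A applies unchanged.

**Equal Batches and Retrying Failed Requests.** We return to directed networks. In the *retry model*, a user who has rejected may be requested again. The edges are drawn once, and each request to $u$ is accepted independently with probability $q(u)$. The algorithm fills each batch greedily with distinct non-friends. In (1)–(3), $C_u$ now refers to a single request to $u$.

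**Theorem 2.** *Let P$_M$-AReST use $m$ batches of size $k$, where $K=mk$. In the model of Section II, every strategy $\pi$ satisfies*

$$f(\pi_g)\ge\big(1-(1+1/m)^{-m}\big)f(\pi).$$

*The same holds in the retry model for every sequential $\pi$ that sends at most $K$ requests in total and at most $m$ to each user. This includes every strategy with $m$ batches of $k$ distinct users.*

*Proof.* Fix a batch $i$ and condition on the observations $\omega$ made before it. Let $W$ be the set of users eligible for this batch, so $|W|\ge k$. Let $S$ and $S'\supseteq S$ be the token sets collected before and after it. Put

$$g=\mathbb E[w(S')-w(S)\mid\omega],\qquad \rho(u)=\mathbb E[d(u,S')\mid\omega].$$

Given $\omega$, requests to users in $W$ have their prior distribution. The proof of Lemma 2, applied to the $k$ steps of this batch, shows that any $k$ users in $W$ have total $\rho$-value at most $g$.

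Run $\pi$ from its beginning on the same edges. Use the same answers if there are no retries, and independent answers in the retry model. In either case, given $\omega$, users outside $W$ yield only tokens of $S$, and (2) holds for each request of $\pi$ to a user in $W$. Let $x_u$ be the expected number of requests of $\pi$ to $u$, given $\omega$. For every fixed $A\supseteq S$, the proof of Lemma 1 gives

$$\mathbb E[\text{benefit of }\pi\mid\omega]\le w(A)+\sum_{u\in W}x_u\,d(u,A).$$

Average $A$ over the conditional distribution of $S'$. The last sum becomes $\sum_{u\in W}x_u\rho(u)$. Since $0\le x_u\le m$ and $\sum_ux_u\le mk$, it is at most $m$ times the sum of the $k$ largest values of $\rho$ on $W$, and hence at most $mg$.

Let $Q_i$ be the algorithm's expected benefit after $i$ batches. Averaging over $\omega$ yields $f(\pi)\le Q_i+m(Q_i-Q_{i-1})$, or equivalently

$$f(\pi)-Q_i\le\frac{m}{m+1}\big(f(\pi)-Q_{i-1}\big).$$

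Iterating from $Q_0=0$ proves the theorem. □

**Remarks.** The ratio in Theorem 2 equals $1/2$ for $m=1$ and increases to $1-1/e$ as $m$ grows. We make no claim about non-uniform costs, acceptance probabilities that change during the attack, or the integer-programming variant of the algorithm. These are discussed separately in [1] and are not part of its Theorem 2.

## V. Conclusion

With unit costs, fixed acceptance probabilities, and independent edges and answers, the guarantee of P$_M$-AReST follows from pricing users against the algorithm's final token set. A union bound compares any strategy with these prices, and a telescoping sum pays for them. The argument raises the ratio from about $0.469$ to $1/2$, allows arbitrary batch sizes, and applies against fully sequential attackers. We have not determined whether $1/2$ is the best constant that holds for all batch sizes.
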